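# Multiblock Inertial ADMM for the Nonconvex Consensus Problem: The Exact Penalty Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial ADMM of Liu and Dang for minimizing $F=f_1+\dots+f_N+g$, where each $f_i$ has a Lipschitz gradient and may be nonconvex. Its existing analysis needs a large penalty $\rho$ and inertia $\theta<1/2$. Let $g$ be closed and $\sigma$-weakly convex, and let $M$ bound the curvature of $\sum_i f_i$ from above. We show that every $\theta\in[0,1)$ and every $\rho>\min\{\sigma,M\}/(N+1)$ can be used, provided that the proximal weight exceeds an explicit bound. In particular, every positive penalty is admissible when $g$ is convex. The whole sequence converges to a critical point if $F$ is coercive and has the Kurdyka–Łojasiewicz property. The threshold is exact: at or below it, each proximal weight fails on some quadratic problem. For arbitrary closed $g$ and $\theta<1/2$, the exact threshold is $M/\big(N+\frac{1-2\theta}{2-2\theta}\big)$.

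## 1. Introduction

Consider the regularized consensus problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+g(x),\qquad f=\sum_{i=1}^Nf_i, \tag{1}$$

where each $\nabla f_i$ is $l$-Lipschitz and $g$ is proper and lower semicontinuous. A constraint $x\in X$ is included in $g$ through its indicator function. Giving each agent its own copy of the variable [2] turns (1) into

$$\min\ \sum_{i=1}^Nf_i(x_i)+g(x_0)\quad\text{s.t. } x_i=x_0,\quad i=1,\dots,N, \tag{2}$$

whose augmented Lagrangian with penalty $\rho>0$ is

$$L_\rho=g(x_0)+\sum_{i=1}^N\Big(f_i(x_i)+\langle y_i,x_i-x_0\rangle+\frac\rho2\|x_i-x_0\|^2\Big).$$

In the nonconvex case, the alternating direction method of multipliers (ADMM) is usually analyzed by taking $\rho$ large enough for $L_\rho$ to decrease; see Hong et al. [3] and Li and Pong [4]. Themelis and Patrinos [5] obtained tight bounds for the classical method. With an arbitrary nonsmooth term, these require at least $\rho>l$. Mei et al. [6] treated a convex smooth term and a $\sigma$-weakly convex regularizer under $\rho>\max\{\sigma,\sqrt2\,l\}$.

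Arbitrary penalties are known for some other schemes. Zhang and Luo [7] handled smooth objectives over polyhedra by adding an averaged proximal center and taking small multiplier steps. Du et al. [8] used an inner ADMM loop on convexified problems.

Inertial variants have also relied on large penalties. Hien et al. [9] tied the penalty to the Lipschitz constant, and Jin et al. [10] let it grow while the primal inertia vanishes. The closest work is that of Liu and Dang [1], who introduced the inertial ADMM (IADMM) studied here and formulated (1) with convex $g$. For inertia $\theta$ and proximal weight $\tau$, their main theorem assumes

$$\tau\big((1-2\theta)\rho-l^2-2\theta\big)>2l^2, \tag{3}$$

bounded iterates, and the Kurdyka–Łojasiewicz (KL) property of a potential function. Condition (3) forces $\theta<1/2$ and $\rho>l^2$, and it forces $\rho\to\infty$ as $\theta\to1/2$.

This paper determines how small the penalty of IADMM can be. Let $M\ge0$ be an upper curvature bound for $f$, and restrict attention to coercive semialgebraic $F$. Then some $\tau$ gives convergence on the whole problem class exactly in the following ranges.

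| Regularizer | Inertia | Penalty |
|---|---|---|
| convex | $0\le\theta<1$ | $\rho>0$ |
| $\sigma$-weakly convex | $0\le\theta<1$ | $\rho>\min\{\sigma,M\}/(N+1)$ |
| lower semicontinuous | $0\le\theta<1/2$ | $\rho>M/\big(N+\frac{1-2\theta}{2-2\theta}\big)$ |

Since one may take $M\le Nl$, all three thresholds lie below $l$. The first two do not depend on the inertia. To our knowledge, these thresholds are new. We also derive boundedness from coercivity, assume the KL property only for $F$ itself, and give convergence rates. A small penalty has a cost: for convex $g$, $N\ge2$ and fixed $\theta$, a proximal weight of order $l^2/\rho$ is necessary and sufficient as $\rho\to0$.

Section 2 fixes the terminology. Section 3 states the algorithm and proves convergence. Section 4 shows that the thresholds are exact, and Section 5 concludes.

## 2. Preliminaries

We write $\partial$ for the limiting subdifferential [11]. Thus $\partial F=\nabla f+\partial g$. If $x^k\to x$, $g(x^k)\to g(x)$, $v^k\in\partial g(x^k)$ and $v^k\to v$, then $v\in\partial g(x)$.

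A function $g$ is *$\sigma$-weakly convex* if $g+\frac\sigma2\|\cdot\|^2$ is convex. In that case, for $t\in[0,1]$ and $x,x'\in\operatorname{dom}g$,

$$g((1-t)x+tx')\le(1-t)g(x)+tg(x')+\frac\sigma2t(1-t)\|x-x'\|^2. \tag{4}$$

**Definition 1.** A point $w^*=(\{x_i^*\},x_0^*,\{y_i^*\})$ is a *critical point* of (2) if $x_i^*=x_0^*$ and $y_i^*=-\nabla f_i(x_i^*)$ for all $i$, and $\sum_iy_i^*\in\partial g(x_0^*)$.

**Definition 2.** The function $F$ has the *KL property* at $x^*$ if there are $\varepsilon>0$, a neighborhood $U$ of $x^*$, and a continuous concave function $\varphi$ on $[0,\varepsilon)$ with the following properties. It satisfies $\varphi(0)=0$, it is $C^1$ with $\varphi'>0$ on $(0,\varepsilon)$, and

$$\varphi'(F(x)-F(x^*))\operatorname{dist}(0,\partial F(x))\ge1$$

for all $x\in U$ with $0<F(x)-F(x^*)<\varepsilon$. If $\varphi(s)=cs^{1-\alpha}$, we call $\alpha$ a *KL exponent*.

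A proper lower semicontinuous semialgebraic function has the KL property at every point of its domain [12].

## 3. Algorithm and Convergence Analysis

**Algorithm 1 (IADMM [1]).** Fix $\rho,\tau>0$ and $\theta\in[0,1)$. Take arbitrary $x_j^{-1},x_j^0$ for $j=0,\dots,N$, and arbitrary $y_i^0$ for $i=1,\dots,N$. For $k\ge0$, put $z_j^k=x_j^k+\theta(x_j^k-x_j^{k-1})$ and compute

$$\begin{aligned}
x_0^{k+1}&\in\operatorname*{argmin}_x\Big\{g(x)+\sum_i\Big(\langle y_i^k,x_i^k-x\rangle+\frac\rho2\|x_i^k-x\|^2\Big)+\frac\tau2\|x-z_0^k\|^2\Big\},\\
x_i^{k+1}&\in\operatorname*{argmin}_x\Big\{f_i(x)+\langle y_i^k,x\rangle+\frac\rho2\|x-x_0^{k+1}\|^2+\frac\tau2\|x-z_i^k\|^2\Big\},\\
y_i^{k+1}&=y_i^k+\rho(x_i^{k+1}-x_0^{k+1})+\tau(x_i^{k+1}-z_i^k).
\end{aligned}$$

We write $w^k=(\{x_i^k\},x_0^k,\{y_i^k\})$ and $d_j^k=x_j^k-x_j^{k-1}$. The index $i$ runs over $1,\dots,N$ and the index $j$ over $0,\dots,N$. Variable parameters are treated in Remark 3.

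**Assumption 1.** Let $l>0$, $M\in[0,Nl]$ and $\sigma\in[0,\infty]$.

(i) Each $\nabla f_i$ is $l$-Lipschitz, and $\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le M\|x-x'\|^2$ for all $x,x'$.

(ii) The function $g$ is proper and lower semicontinuous. If $\sigma<\infty$, it is $\sigma$-weakly convex.

(iii) The function $F$ is bounded below.

The second condition in (i) always holds with $M=Nl$. Define

$$T=(1-\theta)\tau,\quad\gamma=\frac T\rho,\quad\beta=\frac\theta{1-\theta},\quad\omega=\beta+\frac l\rho,\quad K=N(l+\rho)\omega,\quad\kappa=\frac{1-2\theta}{2-2\theta}.$$

**Assumption 2.** One of the following holds.

(a) $\sigma<\infty$, $\ \delta:=(N+1)\rho-\sigma>0$, and $T\ge\frac\rho\delta(\sigma+20K)+\sigma+N\beta\rho$.

(b) $\sigma<\infty$, $\ \delta:=(N+1)\rho-M>0$, and $T\ge\max\{1,\frac\rho\delta\}(\sigma+10K)$.

(c) $\theta<\frac12$, $\ \delta:=(N+\kappa)\rho-M>0$, and $T\ge\max\{\frac1\kappa,\frac\rho\delta\}(N\rho+10K)$.

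(d) $\tau\big((1-2\theta)\rho-2(1+\theta)l\big)>2l^2$.

*Remark 1.* In (a)–(c), the lower bound on $T$ does not involve $\tau$, so it holds for all large $\tau$. For convex $g$, condition (a) holds for any $\rho>0$ and $\theta\in[0,1)$ as soon as

$$(1-\theta)\tau\ge20(l+\rho)(\beta+l/\rho)+N\beta\rho. \tag{5}$$

Case (d) is the large-penalty regime of [1]. Inequality (21) of [1] gives strict descent when $\tau((1-2\theta)\rho-l^2-2-2\theta)>2l^2$. This implies (d), because $2(1+\theta)l\le l^2+2(1+\theta)$.

In what follows we omit the superscript $k$, write $+$ for $k+1$, and put $\Delta u=u^+-u$. We often use $2\langle\Delta u,u^+\rangle\ge\Delta\|u\|^2$. Define

$$v^+=\sum_i\big(y_i+\rho(x_i-x_0^+)\big)-\tau(d_0^+-\theta d_0). \tag{6}$$

Let $\sigma_1=\sigma$ in cases (a) and (b), and $\sigma_1=\tau+N\rho$ in cases (c) and (d). Assumptions 1 and 2 are in force until the end of this section.

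**Lemma 1.** *The subproblems have solutions. For $k\ge0$ we have $y_i^+=-\nabla f_i(x_i^+)$, $v^+\in\partial g(x_0^+)$, and*

$$g(x)\ge g(x_0^+)+\langle v^+,x-x_0^+\rangle-\frac{\sigma_1}2\|x-x_0^+\|^2\quad\text{for all }x. \tag{7}$$

*For $k\ge1$ we also have*

$$\rho(x_0^+-x_i^+)=\nabla f_i(x_i^+)-\nabla f_i(x_i)+\tau(d_i^+-\theta d_i). \tag{8}$$

*Proof.* In every case $\tau+\rho>l$, so the $x_i$-subproblem is strongly convex. In (a) and (b) we have $\tau>\sigma$, so the $x_0$-subproblem is strongly convex too. In (c) and (d) we have $\tau+N\rho>M$. That subproblem is then coercive, since

$$g(x)\ge\inf F-f(0)-\langle\nabla f(0),x\rangle-\frac M2\|x\|^2.$$

The optimality conditions and the multiplier update give the statements on $y_i^+$ and $v^+$, and hence (8). With $\sigma_1=\sigma$, inequality (7) is the subgradient inequality for a weakly convex function. With $\sigma_1=\tau+N\rho$, it restates the minimality of $x_0^+$. ∎

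For cases (a)–(c) we replace $L_\rho$ by energies built on an average of the past global variables. Put $s^1=x_0^1$, and for $k\ge1$ let

$$s^+=\frac{\gamma s+x_0^+}{\gamma+1},\qquad p=\frac{x_0-s}\gamma,\qquad q=d_0-p.$$

These definitions give

$$\Delta s=p^+,\qquad x_0^+-s=(\gamma+1)p^+,\qquad q^+=\gamma\Delta p,\qquad2\langle p^+,q^+\rangle\ge\gamma\Delta\|p\|^2. \tag{9}$$

Since $\tau(d_j^+-\theta d_j)=T(d_j^++\beta\Delta d_j)$, equation (6) becomes

$$R:=v^++\nabla f(s)=-N(T+\rho)p^+-Td_0^+-\beta T\Delta d_0+\xi, \tag{10}$$

where $\xi=\sum_i\big(\nabla f_i(s)-\nabla f_i(x_i)+\rho(x_i-s)\big)$.

*Remark 2.* The following formal picture motivates the proof and is not used in it. For large $\tau$, all the $x_i$ stay near $s$, and $s$ follows

$$\rho^{-1}\ddot s+(N+1)\dot s+\nabla f(s)+\partial g(s+\dot s/\rho)\ni0.$$

This is an inertial system with Hessian-driven damping of the kind studied in [13], and the energy $B$ below is modeled on its mechanical energy. The energy $A$ adapts the envelope of [5]. An averaged sequence appears in [7] as part of the algorithm, whereas ours serves only the analysis. The shift $x_i+\beta d_i$ is a standard device for the heavy-ball method [14]. The ranges $\theta<1$ for convex $g$ and $\theta<1/2$ for general $g$ are familiar from inertial forward–backward methods [15, 16].

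The next lemma shows that the agents track $s$. Put $\eta_i=(x_i-s+\beta d_i)/\omega$ and

$$W=\frac1N\sum_i\big(\|d_i\|^2+\|\eta_i\|^2\big),\qquad V=\frac1N\sum_i\Big(4\beta\|d_i\|^2+\frac{3\gamma}2\|\eta_i\|^2\Big).$$

**Lemma 2.** *If $\gamma\ge8\omega$, then for $k\ge1$,*

$$\|\xi\|\le K\sqrt{2W},\qquad\Delta V\le4\|p^+\|^2-W^+.$$

*Proof.* Since $\beta\le\omega$, we have $\|x_i-s\|\le\omega(\|\eta_i\|+\|d_i\|)$. The Cauchy–Schwarz inequality then gives the bound on $\xi$.

By (9),

$$d_i^++\beta\Delta d_i=p^++\omega\Delta\eta_i. \tag{11}$$

The left side of (8) equals $Tp^+-\rho(\omega\eta_i^+-\beta d_i^+)$. Hence (8) and (11) yield

$$\gamma\Delta\eta_i=\zeta_i-\eta_i^+,\qquad\zeta_i=\frac1\omega\Big(\beta d_i^+-\frac{\nabla f_i(x_i^+)-\nabla f_i(x_i)}\rho\Big),\qquad\|\zeta_i\|\le\|d_i^+\|.$$

Taking the inner product with $2\eta_i^+$ gives

$$\gamma\Delta\|\eta_i\|^2\le\|d_i^+\|^2-\|\eta_i^+\|^2. \tag{12}$$

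Moreover, $\omega\|\Delta\eta_i\|\le(\|d_i^+\|+\|\eta_i^+\|)/8$. The inner product of (11) with $2d_i^+$ therefore gives

$$\beta\Delta\|d_i\|^2\le\|p^+\|^2-\tfrac58\|d_i^+\|^2+\tfrac18\|\eta_i^+\|^2. \tag{13}$$

Add $\frac32$ times (12) to $4$ times (13), and average over $i$. ∎

Let $T_1=T-\sigma_1/2$, and define

$$\begin{aligned}
A&=g(x_0)+f(s)+\gamma\langle\nabla f(s),p\rangle+\frac{\beta T}2\|d_0\|^2+\frac\gamma2\big(N(T+\rho)+2T_1\big)\|p\|^2,\\
B&=F(s)+\frac{(\gamma+\beta)T}2\|p\|^2+\beta T\langle p,q\rangle+\frac{\beta\rho}2\|q\|^2.
\end{aligned}$$

We use $B$ only when $\sigma_1=\sigma<\infty$. Then $\operatorname{dom}g$ is convex and contains every $s^k$, so $B$ is finite. In this situation (7) shows that

$$\Gamma:=g(s)-g(x_0^+)+(\gamma+1)\langle v^+,p^+\rangle+\frac\sigma2(\gamma+1)^2\|p^+\|^2\ge0.$$

**Lemma 3.** *Let $k\ge1$. If $T_1\ge0$, then*

$$\Delta A\le-P_A\|p^+\|^2-T_1\|q^+\|^2+\langle\xi,p^++q^+\rangle, \tag{14}$$

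*where $P_A=N(T+\rho)+T_1-M(\gamma+\frac12)$. If $\sigma_1=\sigma<\infty$, then*

$$\Delta B\le-P_B\|p^+\|^2+\beta\rho\|q^+\|^2+\langle\xi,p^+\rangle-\frac\Gamma{\gamma+1}, \tag{15}$$

*where $P_B=N(T+\rho)+T-\sigma(\gamma+\frac12)-\frac M2$.*

*Proof.* Using $d_0^+=p^++\gamma\Delta p$ and Assumption 1(i), we have

$$\begin{aligned}
&\Delta\big(f(s)+\gamma\langle\nabla f(s),p\rangle\big)-\langle\nabla f(s),d_0^+\rangle\\
&\quad=f(s^+)-f(s)-\langle\nabla f(s),p^+\rangle+\gamma\langle\nabla f(s^+)-\nabla f(s),p^+\rangle\le M(\gamma+\tfrac12)\|p^+\|^2.
\end{aligned}$$

By (7) with $x=x_0$, the first three terms of $A$ therefore change by at most

$$\langle R,d_0^+\rangle+\frac{\sigma_1}2\|d_0^+\|^2+M(\gamma+\tfrac12)\|p^+\|^2.$$

By (10) and $d_0^+=p^++q^+$,

$$\begin{aligned}
\langle R,d_0^+\rangle+\frac{\sigma_1}2\|d_0^+\|^2\le{}&-\big(N(T+\rho)+T_1\big)\|p^+\|^2-T_1\|q^+\|^2-\frac{\beta T}2\Delta\|d_0\|^2\\
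&-\big(N(T+\rho)+2T_1\big)\langle p^+,q^+\rangle+\langle\xi,d_0^+\rangle.
\end{aligned}$$

The last inequality in (9) now gives (14).

For (15), inequality (4) gives

$$g(s^+)-g(s)\le\frac{g(x_0^+)-g(s)}{\gamma+1}+\frac{\sigma\gamma}2\|p^+\|^2=\langle v^+,p^+\rangle+\sigma(\gamma+\tfrac12)\|p^+\|^2-\frac\Gamma{\gamma+1}. \tag{16}$$

Consequently,

$$\Delta F(s)\le\langle R,p^+\rangle+\Big(\sigma(\gamma+\tfrac12)+\frac M2\Big)\|p^+\|^2-\frac\Gamma{\gamma+1}.$$

Insert (10), and use the two estimates

$$\begin{aligned}
\langle d_0^+,p^+\rangle&\ge\|p^+\|^2+\frac\gamma2\Delta\|p\|^2,\\
\langle\Delta d_0,p^+\rangle&=\langle\Delta p,p^+\rangle+\Delta\langle p,q\rangle-\frac{\langle q,q^+\rangle}\gamma\\
&\ge\frac12\Delta\|p\|^2+\Delta\langle p,q\rangle+\frac1{2\gamma}\Delta\|q\|^2-\frac1\gamma\|q^+\|^2.
\end{aligned}$$

Since $T/\gamma=\rho$, this proves (15). ∎

We measure stationarity by

$$r_k=\sum_j\|d_j^{k+1}\|+\sum_i\|x_i^{k+1}-x_0^{k+1}\|+\|v^{k+1}+\nabla f(x_0^{k+1})\|.$$

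The last term is at least $\operatorname{dist}(0,\partial F(x_0^{k+1}))$.

**Lemma 4.** *There are a nonincreasing real sequence $(\Psi^k)_{k\ge1}$, points $u^k$, and a constant $C>0$ such that, with $D_k=\Psi^k-\Psi^{k+1}$ and $k\ge1$,*

$$\Psi^{k+1}\ge F(u^{k+1}),\qquad\|u^{k+1}-x_0^{k+1}\|\le C\sqrt{D_k}, \tag{17}$$

$$r_k\le C\sqrt{D_k}, \tag{18}$$

$$|\Psi^{k+1}-F(x_0^{k+1})|\le CD_k. \tag{19}$$

*Proof.* By (8), each $\|x_i^+-x_0^+\|$ is bounded by a constant times $\|d_i\|+\|d_i^+\|$. By (6),

$$v^++\nabla f(x_0^+)=\sum_i\big(\nabla f_i(x_0^+)-\nabla f_i(x_i)+\rho(x_i-x_0^+)\big)-\tau(d_0^+-\theta d_0).$$

Hence (18) follows once $D_k$ dominates a positive multiple of $\sum_j(\|d_j\|^2+\|d_j^+\|^2)$. Steps 1–4 treat cases (a)–(c), and Step 5 treats case (d).

*Step 1: choice of the energy.* Let $t=\min\{1/N,\delta/(2Nl)\}$ in case (a), and $t=1$ in cases (b) and (c). Put

$$E=tA+(1-t)B,\qquad m=tM+(1-t)\sigma,\qquad P=tP_A+(1-t)P_B.$$

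Terms with the factor $1-t$ are omitted when $t=1$. We claim that

$$\gamma\ge8\omega,\qquad P>9K,\qquad T_1>\frac{(1-t)\beta\rho}t+tK. \tag{20}$$

Note that $M\le Nl\le K$, $Nl\beta\le K$, and $N\rho\omega\le K$. In cases (a) and (b),

$$P=\gamma\big((N+1)\rho-m\big)+N\rho-\frac{\sigma+M}2.$$

In case (a), $m\le\sigma+\delta/2$ and $\gamma\delta\ge\sigma+20K$, so $P>9K$. Since $\delta\le2N\rho$, we have $T\ge10K/N\ge10\rho\omega$. Also,

$$\frac{\beta\rho}t+tK\le N\beta\rho+\frac{2K\rho}\delta+\frac KN\le N\beta\rho+\frac{4K\rho}\delta<T_1.$$

In case (b), both $\gamma\delta$ and $T$ are at least $\sigma+10K$, which gives (20).

In case (c), $T_1=\kappa T-N\rho/2$ and $P=\gamma\delta+(N\rho-M)/2$. Both $\gamma\delta$ and $\kappa T$ are at least $N\rho+10K$, so (20) holds again.

*Step 2: descent.* By Lemma 2,

$$\langle\xi,p^++tq^+\rangle\le KW+K\|p^+\|^2+t^2K\|q^+\|^2,\qquad\Delta(2V+W)\le8\|p^+\|^2-W-W^+.$$

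Define

$$Q=\|p\|^2+\|q\|^2+W,\qquad2c=\min\{P-9K,\ tT_1-(1-t)\beta\rho-t^2K,\ K\},$$

and let $\Psi=E+K(2V+W)+cQ$. Then $c>0$ by (20), and Lemma 3 gives

$$D_k\ge c(Q+Q^+)+\frac{(1-t)\Gamma}{\gamma+1}. \tag{21}$$

Because $d_0=p+q$, this proves (18).

*Step 3: lower bound.* Let $u=(1-t)s+tx_0=s+t\gamma p$. By Assumption 1(i) and (4),

$$f(s)+t\gamma\langle\nabla f(s),p\rangle+(1-t)g(s)+tg(x_0)\ge F(u)-\frac{tm\gamma^2}2\|p\|^2.$$

The terms of $E$ containing $\beta T$ add up to

$$\frac{\beta T}2\big(\|p\|^2+2\langle p,q\rangle+t\|q\|^2\big)\ge-\frac{\gamma(1-t)\beta\rho}{2t}\|p\|^2.$$

Since $P>0$, we have $m\gamma<N(T+\rho)+tT_1+(1-t)T$. Together with $T\ge T_1$, this gives

$$(1-t)T+t\big(N(T+\rho)+2T_1\big)-tm\gamma\ge(1-t)^2T+(2t-t^2)T_1\ge T_1.$$

Therefore

$$\Psi\ge E\ge F(u)+\frac\gamma2\Big(T_1-\frac{(1-t)\beta\rho}t\Big)\|p\|^2\ge F(u).$$

Also $u-x_0=-(1-t)\gamma p$, so (17) follows from (21).

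*Step 4: comparison with $F$.* The Lipschitz continuity of $\nabla f$ gives

$$\Psi^+=tF(x_0^+)+(1-t)F(s^+)+O(Q^+),$$

with a constant independent of $k$. This proves (19) when $t=1$.

Suppose $t<1$. We have $f(s^+)-f(x_0^+)=-\gamma\langle\nabla f(s),p^+\rangle+O(\|p^+\|^2)$. Bound $g(s^+)-g(x_0^+)$ from below by (7), and from above by (16) and the definition of $\Gamma$. This gives, for a constant $C'$,

$$-C'\|p^+\|^2\le F(s^+)-F(x_0^+)+\gamma\langle R,p^+\rangle\le\Gamma+C'\|p^+\|^2.$$

By (10) and Lemma 2, $\|R\|^2=O(Q+Q^+)$. Thus (21) yields (19).

*Step 5: case (d).* Here we follow the descent argument of [1]. Redefine $Q=\sum_j\|d_j\|^2$. Comparing each primal update with the previous iterate shows that these updates change $L_\rho$ by at most

$$\frac\tau2\sum_j\big(\theta^2\|d_j\|^2-\|d_j^+-\theta d_j\|^2\big)\le\frac\tau2\big(\theta Q-(1-\theta)Q^+\big).$$

By (8), the multiplier update changes $L_\rho$ by at most

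$$\frac1\rho\sum_i\big((l^2+\tau l)\|d_i^+\|^2+\tau l\theta\|d_i^+\|\|d_i\|\big).$$

Hence $\Delta L_\rho\le-c_1Q^++c_2Q$, where

$$c_1=\frac{\tau(1-\theta)}2-\frac{l^2+\tau l(1+\theta/2)}\rho,\qquad c_2=\frac{\tau\theta}2\Big(1+\frac l\rho\Big).$$

Condition (d) says precisely that $c_1>c_2$. Thus $\Psi=L_\rho+\frac{c_1+c_2}2Q$ satisfies $D_k\ge\frac{c_1-c_2}2(Q+Q^+)$, which proves (18). Finally, $y_i=-\nabla f_i(x_i)$ and $\rho>l$ imply

$$0\le L_\rho-F(x_0)\le\frac{\rho+l}2\sum_i\|x_i-x_0\|^2.$$

This gives (19), and also (17) with $u=x_0$. ∎

By (17) and Assumption 1(iii), $\Psi^k$ decreases to a finite limit $F^*$. In particular, $\sum_kD_k<\infty$.

**Lemma 5.** *If $x^*$ is a cluster point of $(x_0^k)$, then $F(x^*)=F^*$. Along the corresponding subsequence, $w^k$ converges to a critical point of (2).*

*Proof.* Let $x_0^{k+1}\to x^*$ along a subsequence. Along it, (18) and Lemma 1 give

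$$x_i^{k+1}\to x^*,\qquad y_i^{k+1}\to-\nabla f_i(x^*),\qquad v^{k+1}\to-\nabla f(x^*).$$

Inequality (7) with $x=x^*$ gives $\limsup g(x_0^{k+1})\le g(x^*)$. Lower semicontinuity then gives $g(x_0^{k+1})\to g(x^*)$. Hence $F(x^*)=F^*$ by (19), and $-\nabla f(x^*)\in\partial g(x^*)$. ∎

The final step follows the KL argument of Attouch and Bolte [17]. A case distinction lets us apply the KL inequality to $F$ although $F(x_0^k)$ need not decrease. Related distinctions are used for nonmonotone methods, for example in [18].

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(w^k)$ be generated by Algorithm 1 from any starting values.*

*(i) We have $\sum_kr_k^2<\infty$, so $\min_{1\le k\le k'}r_k=O(1/\sqrt{k'})$. Every cluster point of $(w^k)$ is critical. If $F$ is coercive, then $(w^k)$ is bounded.*

*(ii) Suppose that $(x_0^k)$ has a cluster point $x^*$ at which $F$ has the KL property. Then*

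$$\sum_k\|w^{k+1}-w^k\|<\infty,$$

*and $w^k$ converges to a critical point $w^*$. This applies in particular to every coercive semialgebraic $F$.*

*(iii) In (ii), suppose that $F$ has KL exponent $\alpha\in[\frac12,1)$ at $x^*$. If $\alpha=\frac12$, the convergence is R-linear. If $\alpha>\frac12$, then $\|w^k-w^*\|=O\big(k^{-(1-\alpha)/(2\alpha-1)}\big)$.*

*Proof.* (i) The first two statements follow from (18) and Lemma 5. If $F$ is coercive, then $F(u^{k+1})\le\Psi^1$ shows that $(u^k)$ is bounded. By (17), (18) and Lemma 1, so is $(w^k)$.

(ii) Put $\psi_k=\Psi^k-F^*$. If $\psi_k=0$ for some $k$, then all later $D_k$ vanish and the sequence is eventually constant. Assume therefore that $\psi_k>0$ for all $k$. By (19),

$$\psi_k\le F(x_0^{k+1})-F^*+C_1D_k,\qquad C_1=C+1. \tag{22}$$

Take $U,\varepsilon,\varphi$ from Definition 2, and let $\Phi(a)=2\sqrt{2C_1a}+2C\varphi(a/2)$. Consider $k$ so large that $\psi_k<\varepsilon$ and $F(x_0^{k+1})<F^*+\varepsilon$. We claim that

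$$x_0^{k+1}\in U\quad\Longrightarrow\quad\sqrt{D_k}\le\Phi(\psi_k)-\Phi(\psi_{k+1}). \tag{23}$$

If $\psi_k\le2C_1D_k$, then

$$\sqrt{\psi_k}-\sqrt{\psi_{k+1}}\ge\frac{D_k}{2\sqrt{\psi_k}}\ge\frac{\sqrt{D_k}}{2\sqrt{2C_1}}.$$

Otherwise, (22) gives $F(x_0^{k+1})-F^*>\psi_k/2$. Since $\varphi'$ is nonincreasing, the KL inequality and (18) give $C\varphi'(\psi_k/2)\sqrt{D_k}\ge1$. By concavity,

$$\varphi(\psi_k/2)-\varphi(\psi_{k+1}/2)\ge\varphi'(\psi_k/2)\frac{D_k}2\ge\frac{\sqrt{D_k}}{2C}.$$

This proves (23) in both cases.

Choose a large $k_0$ such that $U$ contains the closed ball about $x^*$ of radius

$$\|x_0^{k_0}-x^*\|+C\Phi(\psi_{k_0})+C\sqrt{\psi_{k_0}}.$$

Let $k\ge k_0$, and suppose that $x_0^{k_0+1},\dots,x_0^k$ lie in $U$. Summing (23) and using (18) with $D_k\le\psi_{k_0}$ places $x_0^{k+1}$ in this ball. By induction, the inequality in (23) holds for all $k\ge k_0$. Hence

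$$\sum_{k'\ge k}r_{k'}\le C\Phi(\psi_k),\qquad k\ge k_0. \tag{24}$$

Since $\|\Delta y_i\|\le l\|d_i^+\|$, the sequence $(w^k)$ has finite length. Its limit is critical by Lemma 5.

(iii) For large $k$, the KL inequality, (18) and (22) give $\psi_k^{2\alpha}\le C_2(\psi_k-\psi_{k+1})$ for some constant $C_2$. For $\alpha=\frac12$, this is geometric decay. For $\alpha>\frac12$, convexity gives

$$\psi_{k+1}^{1-2\alpha}-\psi_k^{1-2\alpha}\ge(2\alpha-1)/C_2,$$

so $\psi_k=O(k^{-1/(2\alpha-1)})$. By (24), $\|w^k-w^*\|=O(\psi_k^{1-\alpha})$. ∎

*Remark 3.* Theorem 1 also holds for any well-defined run with variable parameters $(\tau_k,\theta_k)\to(\tau,\theta)$, provided that the limit satisfies Assumption 2. Define $\Psi$ with the limiting parameters. Equations (6) and (8) then acquire errors of size $o(1)(\|d_j\|+\|d_j^+\|)$, and $\sigma_1$ changes by $o(1)$. The descent estimates in Steps 2 and 5 change by $o(1)(Q+Q^+)$, which is absorbed for large $k$. Thus Lemma 4 holds for all large $k$, and this is all that the proof requires.

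## 4. Examples of Nonconvergence

All the examples have $f_i(x)=\frac{a_i}2|x|^2$, on $\mathbb R$ or on $\mathbb R^2=\mathbb C$. We look for geometric orbits. Cycles on roots of unity were used for the heavy-ball method by Goujaud et al. [19]. Put

$$e(\lambda)=\tau\Big(1-\frac1\lambda\Big)\Big(1-\frac\theta\lambda\Big),\qquad h_i(\lambda)=(\rho+a_i)\lambda-a_i+\lambda e(\lambda),$$

$$\chi(\lambda)=\sum_i\frac{\rho(\rho-a_i)}{h_i(\lambda)}-N\rho-e(\lambda).$$

Suppose that $\rho+\tau+a_i>0$ and $h_i(\lambda)\ne0$ for all $i$. Direct substitution shows that

$$x_0^k=\lambda^k,\qquad x_i^k=\frac{\rho\lambda^{k+1}}{h_i(\lambda)},\qquad y_i^k=-a_ix_i^k \tag{25}$$

satisfies the $x_i$- and $y_i$-updates, and that (6) gives $v^{k+1}=\chi(\lambda)\lambda^{k+1}$.

In particular, suppose that $b=\chi(\lambda)$ is real and $b+N\rho+\tau>0$. Then the real part of (25) is an orbit of Algorithm 1 on $\mathbb R$ for $g(x)=\frac b2x^2$. We also record

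$$\chi(1)=-\sum_ia_i,\qquad\chi'(1)=\frac1\rho\sum_i(a_i-\rho)(\rho+a_i+T)-T. \tag{26}$$

**Theorem 2.** *Fix $N$, $l$, $M$, $\sigma$ and $\theta\in[0,1)$. In each case below there is a coercive semialgebraic problem satisfying Assumption 1 on which Algorithm 1 has a bounded nonconvergent orbit.*

*(i) The penalty satisfies $0<\rho\le\min\{\sigma,M\}/(N+1)$, and $\tau>0$ is arbitrary. The problem can be chosen one-dimensional and quadratic, with $F$ strongly convex.*

*(ii) We have $\sigma=\infty$, $\theta<\frac12$ and $0<\rho\le M/(N+\kappa)$, and $\tau>0$ is arbitrary.*

*(iii) We have $\sigma=\infty$ and $\theta>\frac12$, the penalty $\rho>0$ is arbitrary, and $\tau$ is sufficiently large.*

*Proof.* Take all $a_i$ equal to some $a\ge0$. Write $h=h_i$ and $S=\rho+a+T$.

(i) Let $a=M/N$ and $Z=N\rho(a-\rho)$. Then $Z\ge\rho^2$ and $\chi=-Z/h-N\rho-e$. For $\lambda=\exp(\mathrm i\phi)$ with $0\le\phi\le\pi$, put $\mu=1-\cos\phi$ and $\nu=2\theta\tau\mu$. Then

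$$h=\rho-\mu S-\nu+\mathrm iS\sin\phi,\qquad e=\mu(T+\nu)-\nu+\mathrm i(T+\nu)\sin\phi.$$

Thus $h\ne0$, and

$$\operatorname{Im}\chi=S\sin\phi\,\Big(\frac Z{|h|^2}-\frac{T+\nu}S\Big).$$

The expression in parentheses is positive at $\phi=0$. If it vanishes somewhere in $(0,\pi)$, choose such a $\phi$. Otherwise choose $\phi=\pi$, where that expression is nonnegative and $\operatorname{Re}h<0$. In both cases $b=\chi(\lambda)$ is real, and

$$-b-N\rho\le\frac{T+\nu}S\operatorname{Re}h+\operatorname{Re}e=\frac{(T+\nu)(\rho-\nu)}S-\nu\le\frac{T\rho}S<\min\{\rho,\tau\}.$$

Hence $b+N\rho+\tau>0$ and $b>-(N+1)\rho\ge-\min\{\sigma,M\}$. So $g=\frac b2x^2$ is $\sigma$-weakly convex, and $F=\frac{M+b}2x^2$ is strongly convex. The orbit $x_0^k=\cos k\phi$ does not converge.

(ii) Let $\phi=2\pi/J$ for an integer $J\ge3$, and let $\lambda=\exp(\mathrm i\phi)$. Take for $g$ the indicator function of the $J$th roots of unity, and put $Y=N\rho+\tau+\chi$.

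Along (25), the $x_0$-update selects the root of unity nearest to $\lambda^{k+1}Y(\lambda)/(N\rho+\tau)$. That root is uniquely $\lambda^{k+1}$ if $Y(\lambda)\ne0$ and $|\arg Y(\lambda)|<\phi/2$. When $Y(1)>0$, the ratio $\arg Y(\lambda)/\phi$ tends to $\chi'(1)/Y(1)$ as $J\to\infty$. So (25) is a cycle for large $J$ whenever

$$|\chi'(1)|<Y(1)/2. \tag{27}$$

Take $a=\rho(1+r/N)$ with $0\le r\le\kappa$, so that $Na\le M$. By (26), $Y(1)=\tau-r\rho$ and $\chi'(1)=rS-T$. Therefore

$$\chi'(1)+Y(1)/2=r(S-\rho/2)-\kappa T.$$

The right side is strictly increasing in $r$. It is negative at $r=0$ and positive at $r=\kappa$. At its zero $r_0$ we have $r_0\rho/2<\kappa T\le\tau/2$, so $Y(1)>0$ there. Hence (27) holds for $r$ slightly larger than $r_0$.

(iii) Use the same construction with $a=0$. For fixed $\lambda\ne1$ on the unit circle,

$$Y(\lambda)/\tau\to Y_\infty(\lambda):=1-(1-1/\lambda)(1-\theta/\lambda)\qquad\text{as }\tau\to\infty.$$

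We have $Y_\infty(1)=1$ and $|Y_\infty'(1)|=1-\theta<\frac12$. Fix $J$ so large that $Y_\infty(\lambda)\neq0$ and $|\arg Y_\infty(\lambda)|<\phi/2$. Then the same properties hold for $Y(\lambda)$ when $\tau$ is large. ∎

For a concrete instance of (i), take $N=1$, $f_1=x^2$, $g=-\frac58x^2$, $\rho=\tau=1$ and $\theta=0$. The iteration becomes

$$x_0^+=\tfrac43(x_0-x_1),\qquad x_1^+=\tfrac13x_0+\tfrac5{12}x_1.$$

Its matrix has determinant $1$ and trace $7/4$, so it is conjugate to a nontrivial rotation.

Theorems 1 and 2 together give the thresholds announced in the introduction.

**Corollary 1.** *Fix $N,l,M,\sigma,\theta$ and $\rho>0$. Call $\tau>0$ safe if Algorithm 1 is well defined and converges to a critical point from all starting values on every coercive semialgebraic problem, in any dimension, that satisfies Assumption 1.*

*(i) If $\sigma<\infty$ and $0\le\theta<1$, a safe $\tau$ exists if and only if $\rho>\min\{\sigma,M\}/(N+1)$.*

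*(ii) If $\sigma=\infty$ and $0\le\theta<\frac12$, a safe $\tau$ exists if and only if $\rho>M/(N+\kappa)$.*

*Above these thresholds, every sufficiently large $\tau$ is safe.*

*Remark 4.* Condition (3) does not suffice if $g$ is only lower semicontinuous, as Assumption 1 of [1] allows. The values $N=2$, $l=0.3$, $\rho=0.1$, $\theta=0$ and $\tau>18$ satisfy (3). Yet Theorem 2(i) applies to them with $M=\sigma=0.6$.

The last result shows that the term $l^2/\rho$ in (5) cannot be removed.

**Proposition 1.** *Let $N\ge2$, $\theta\in[0,1)$, $\tau+\rho>l$ and $(1-\theta)\tau\le l^2/(2\rho)-\rho$. Then Algorithm 1 has an unbounded orbit on a quadratic problem satisfying Assumption 1 with $M=\sigma=0$ and with $F$ strongly convex.*

*Proof.* Give $\lfloor N/2\rfloor$ agents $a_i=l$ and equally many $a_i=-l$. If one agent remains, give it $a_i=0$. Then $f=0$ and $\sum_ia_i^2\ge(N+1)l^2/2$. By (26), $\chi(1)=0$ and

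$$\chi'(1)=\frac1\rho\sum_ia_i^2-N\rho-(N+1)T\ge\rho>0.$$

Thus $b=\chi(\lambda)>0$ for real $\lambda$ slightly larger than $1$. With $g=\frac b2x^2$, the orbit (25) is unbounded. ∎

If $\tau+\rho\le l$, the subproblem for $f_i=-\frac l2x^2$ can have no solution. So, for convex $g$, $N\ge2$ and fixed $\theta$, the infimum of the safe values of $(1-\theta)\tau$ lies between $(\frac12-o(1))\,l^2/\rho$ and $(20+o(1))\,l^2/\rho$ as $\rho\to0$.

## 5. Conclusion

For losses with Lipschitz gradients and a coercive KL objective, IADMM does not need a large penalty. With a $\sigma$-weakly convex regularizer and a sufficiently large proximal weight, it converges for every inertia in $[0,1)$ and every $\rho>\min\{\sigma,M\}/(N+1)$. No smaller penalty works on the whole class. For a general closed regularizer and $\theta<1/2$, the exact threshold is $M/(N+\kappa)$.

The constants in our bounds on $\tau$ have not been optimized, and we do not claim that a small penalty makes the method faster. The exact safe range of $\tau$ remains open, as does the threshold for general regularizers when $\theta\ge1/2$, where Theorem 2(iii) only excludes large $\tau$ for $\theta>1/2$.
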